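# Generic generalized semi-infinite programs with coupling equality constraints: full-rank witnesses and the dimension exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discretization algorithms for generalized semi-infinite programs with coupling equality constraints assume that the solutions of these constraints are unique or stable. Stability is not a generic property. We determine, up to the constant in the dimension bound along a sequence of dimensions, when it can be replaced by a search for one violating lower-level point with a full-rank Jacobian.

Let $n_x$ be the number of upper-level variables, and let $e$ be the number of lower-level variables minus the number of equations. We consider smooth data on compact convex host sets, with the boundary of the lower-level host set inactive. If $e\ge36$ and $n_x\le\frac12e^{3/2}$, then full-rank points generically describe the closure of the feasible set. A discretization algorithm, given a Lipschitz constant of the data and global subproblem solutions, then terminates finitely with a feasible near-optimal point or a proof of infeasibility.

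The exponent $3/2$ cannot be improved. For every $e=5k^2$ with $k\ge13$, there is an open set of problems with $n_x\le6e^{3/2}$ on which all lower bounds based on full-rank points stay a fixed distance below the optimal value. The same exponent governs the Reduction Ansatz at interior minimizers, once $e$ is reduced by the number of inequalities. The counterexamples come from stably surjective quadratic maps $\mathbb R^n\to\mathbb R^m$ without nontrivial zeros, with $n$ of order $m^2$.

**Keywords** Generalized Semi-Infinite Programming · Equality Constraints · Global Optimization · Genericity · Quadratic Maps

## 1 Introduction

We study the generalized semi-infinite program

$$
f^*:=\inf_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in\mathcal Y:\ h^{ineq}(x,y)\le0,\ h(x,y)=0, \tag{GSIP}
$$

where $h$ consists of $m\ge1$ coupling equality constraints. We collect the inequalities in $a:=(g,-h^{ineq})$, which has $r\ge1$ components, and set $G:=\min_i a_i$. The number of *lower-level degrees of freedom* is $e:=n_y-m\ge0$. The following assumption is made throughout.

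**Assumption 1** The host sets $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal Y\subset\mathbb R^{n_y}$ are compact and convex with nonempty interior. The data $f,a,h$ are of class $C^\infty$. No point of $\mathcal X\times\partial\mathcal Y$ satisfies $h=0$ and $G\ge0$.

For nonconvex lower levels, global methods mostly descend from the discretization scheme of Blankenship and Falk [1]. Without coupling equalities, a strictly feasible lower-level point remains feasible when $x$ moves, and it therefore yields a cut [2]. An equation destroys this property. The methods in [3, 4] require that the equations determine some lower-level variables uniquely. Zingler, Lipow and Mitsos [5] replace uniqueness by Lipschitz lower semi-continuity of the solution set. They obtain computable cuts from a Kantorovich-type theorem [6] when $D_yh$ has full rank. They also point out the difficulty with this hypothesis. Full rank can be expected for almost every $x$ (see also [7, 8]), but a lower-bounding method has to exclude *every* superoptimal $x$.

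For lower levels given by inequalities alone, there is a generic theory that needs no such hypothesis. It describes the closure of the feasible set [9, 10] and establishes a Reduction Ansatz at local minimizers [11]. For equations, the topological degree certifies robust solutions of square systems, while underdetermined systems with merely continuous data lead to undecidable problems [12].

In this work, we ask when the stability hypothesis can generically be dropped. The answer depends on the size of $n_x$ relative to $e^{3/2}$. We define an explicit function $\nu(e)=(1+o(1))e^{3/2}$ and prove the following.

- If $n_x<\nu(e)$, then generically the closure of the feasible set consists exactly of the points with no strict violation at which $D_yh$ has full rank. A discretization algorithm then closes the gap between its lower and upper bounds (Theorem 2). The numbers of equations and inequalities are arbitrary.
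- If $e>r$ and $n_x<\nu(e-r)$, then generically the Reduction Ansatz holds at all local minimizers in the interior of $\mathcal X$ (Theorem 3).
- For infinitely many $e$, both conclusions fail on an open set of problems with $r=1$ and $n_x\le6e^{3/2}$ (Theorem 4).

The positive results build on Arutyunov's theory of 2-normal maps [13, 14], which treats abnormal points through multipliers whose Hessians have small index. Related index conditions and solvability criteria for quadratic systems appear in [15, 16], and zeros of surjective quadratic maps are studied in [17]. To our knowledge, the threshold and the quadratic maps that attain it are new. The cuts and the upper-bounding procedure are adaptations of known techniques.

Section 2 compares the relevant relaxations, and Section 3 states the algorithm. Section 4 contains the generic results. Section 5 proves that the exponent is optimal.

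Norms are Euclidean norms or the induced operator norms. The corank of a matrix $A$ is $\dim\ker A^T$. For fixed host sets and dimensions, the data satisfying Assumption 1 form an open subset of a Fréchet space. A property is *generic* if it holds on a countable intersection of open dense subsets of this set. A *quadratic map* is homogeneous of degree two.

## 2 Existing assumptions and full-rank witnesses

We call $y\in\mathcal Y$ a *witness* for $x$ if $h(x,y)=0$ and $G(x,y)>0$. A witness is *regular* if $D_yh(x,y)$ has rank $m$. Let $\mathcal M$ be the feasible set of (GSIP), and define

$$
\begin{aligned}
\mathcal M^{str}&:=\{x\in\mathcal X\mid\text{no }y\in\mathcal Y\text{ satisfies }h(x,y)=0,\ G(x,y)\ge0\},\\
\mathcal M^{reg}&:=\{x\in\mathcal X\mid x\text{ has no regular witness}\}.
\end{aligned}
$$

Then $\mathcal M^{str}\subseteq\mathcal M\subseteq\mathcal M^{reg}$. The first set is open in $\mathcal X$. The last is closed, by the implicit function theorem.

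The stability condition [5, Assumption 3] requires, for each infeasible $\hat x$ and each lower-level feasible $\hat y$, that

$$
\operatorname{dist}\big(\hat y,\{y\mid h(x,y)=0\}\big)=O(\|x-\hat x\|)\quad\text{as }x\to\hat x. \tag{1}
$$

Adding lower-level degrees of freedom does not make this condition generic.

**Example 1** Let $\mathcal X=[-1,1]$, let $\mathcal Y$ be the ball of radius 2 in $\mathbb R^{e+1}$, and take $g=1$ and $h=\|y\|^2-x$. Condition (1) fails at $\hat x=0$. After a small perturbation, $\min_yh(x,y)$ still changes sign, and (1) fails where it does. Nevertheless, $\mathcal M^{reg}=[-1,0]$ is the closure of $\mathcal M^{str}$ in this example.

This suggests asking only for the identity $\operatorname{cl}\mathcal M^{str}=\mathcal M^{reg}$. That identity can also fail persistently.

**Example 2** Let $\mathcal X=[-1,1]^2$, $\mathcal Y=[-2,2]$, $g=1$ and $h=y^3+x_1y-x_2$. Every $x$ is infeasible, but $0\in\mathcal M^{reg}$. The system $h=h_y=h_{yy}=0$ has a nondegenerate solution. Hence every nearby problem has a point $x$ whose only witness is a triple root.

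## 3 Discretization with full-rank witnesses

### 3.1 Lower-bounding problem

Let $K>0$ be a Lipschitz constant of $h$, $D_yh$ and $G$ with respect to $\|x\|+\|y\|$. Let $\sigma_{\min}$ denote the $m$-th singular value of $D_yh(x,y)$. Define the continuous functions

$$
\rho:=\min\Big\{\frac{\sigma_{\min}}{4K},\ \frac{\max\{G,0\}}{4K},\ \operatorname{dist}(y,\partial\mathcal Y)\Big\},\qquad R:=\frac{\sigma_{\min}\,\rho}{2K}.
$$

If $h(x,y)=0$, then $R(x,y)>0$ exactly when $y$ is a regular witness. The next lemma is a standard Kantorovich-type estimate, used in the spirit of [5, 6].

**Lemma 1** *If $h(x,y)=0$ and $x'\in\mathcal X$ satisfies $\|x'-x\|<R(x,y)$, then $x'\notin\mathcal M^{reg}$.*

*Proof* Put $A=D_yh(x,y)$. Since $\sigma_{\min}\le K$, we have $R\le\rho$. For $\|w-y\|\le\rho$, it follows that $\|D_yh(x',w)-A\|\le\sigma_{\min}/2$ and $G(x',w)>0$. Hence $w\mapsto w-A^\dagger h(x',w)$ is a contraction with factor $1/2$ on the ball of radius $\rho$ about $y$ in $y+\operatorname{im}A^T$. It moves $y$ by at most $KR/\sigma_{\min}=\rho/2$. Its fixed point is a regular witness for $x'$. □

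Given points $x^d$ and radii $R^d$, the lower-bounding problem is

$$
\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad\|x-x^d\|\ge R^d\quad\forall d\in\mathcal D. \tag{LBP}
$$

It contains no copies of the lower-level variables.

### 3.2 Bounding algorithm

Set $\Gamma:=\min\{G,-\|h\|\}$. Then $x\in\mathcal M^{str}$ if and only if $\max_y\Gamma(x,y)<0$. We obtain upper bounds by restricting the right-hand side, as in [18]. All subproblems are assumed to be solved globally.

**Algorithm 1** Choose a tolerance $\varepsilon_f>0$. Set $\mathcal D=\mathcal Y^D=\emptyset$, $\varepsilon=1$ and $UBD=\infty$. For $i=0,1,\dots$:

1. If (LBP) is infeasible, stop and report infeasibility. Otherwise let $x^i$ solve it, and set $LBD=f(x^i)$.
2. Let $R^i$ be the maximum of $R(x^i,y)$ over all $y\in\mathcal Y$ with $h(x^i,y)=0$. Set $R^i=0$ if there is no such $y$. Add $i$ to $\mathcal D$.
3. Minimize $f$ over $\mathcal X$ subject to $\Gamma(x,y)\le-\varepsilon$ for all $y\in\mathcal Y^D$. If this problem is infeasible, halve $\varepsilon$ and go to step 5. Otherwise call the solution $\hat x^i$.
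4. Let $y^i$ maximize $\Gamma(\hat x^i,\cdot)$ over $\mathcal Y$. If the maximum is negative, set $UBD=\min\{UBD,f(\hat x^i)\}$ and halve $\varepsilon$. Otherwise add $y^i$ to $\mathcal Y^D$.
5. If $UBD-LBD\le\varepsilon_f$, return the point attaining $UBD$.

**Theorem 1** *The bounds satisfy $LBD\le f^*\le UBD$, and every returned point is feasible. If $\mathcal M^{reg}=\emptyset$, Algorithm 1 finitely reports infeasibility. Otherwise, with the stopping test removed,*

$$
LBD\to\min_{\mathcal M^{reg}}f,\qquad UBD\to\inf_{\mathcal M^{str}}f .
$$

*Proof* By Lemma 1, all points of $\mathcal M^{reg}$ are feasible in (LBP). Consider an infinite run and an accumulation point $\bar x$ of $(x^i)$. If $\bar x$ had a regular witness, the implicit function theorem would bound $R^i$ away from zero for all $x^i$ near $\bar x$. This contradicts $\|x^j-x^i\|\ge R^i$ for $j>i$. Thus $\bar x\in\mathcal M^{reg}$, which proves the claims about $LBD$ and infeasibility.

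Only points of $\mathcal M^{str}$ update $UBD$. If $\varepsilon$ were eventually constant, we would have $\Gamma(\hat x^i,y^i)=0$ and $\Gamma(\hat x^j,y^i)\le-\varepsilon$ for all large $i<j$. Compactness and uniform continuity exclude this, so $\varepsilon$ is halved infinitely often. A fixed $x\in\mathcal M^{str}$ is feasible in step 3 once $\varepsilon$ is small. The next halving then gives $UBD\le f(x)$. □

## 4 Generic problems below the threshold

For $e\ge1$, define the nondecreasing function

$$
\nu(e):=\min\Big\{(c-1)(e+c)+1+\tfrac{\kappa(\kappa+1)}2\ \Big|\ c,\kappa\in\mathbb Z,\ c\ge1,\ \kappa\ge0,\ \kappa+c^2+c+1\ge e\Big\}.
$$

For example, $\nu(9)=15$ and $\nu(100)=918$. A pair with value $O(e^{3/2})$ has $\kappa=O(e^{3/4})$, and hence $c\ge(1-o(1))\sqrt e$. Together with the choice $c=\lceil\sqrt e\rceil$, $\kappa=0$, this gives $\nu(e)=(1+o(1))e^{3/2}$. Moreover,

$$
\nu(e)>\tfrac12e^{3/2}\qquad\text{for }e\ge36 .
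$$

Indeed, a pair with value at most $\frac12e^{3/2}$ would satisfy $c\le1+\frac12\sqrt e$ and $\kappa\le e^{3/4}$. Then $\kappa+c^2+c+1\le e^{3/4}+\frac e4+\frac32\sqrt e+3<e$.

### 4.1 Isolated singular solutions

Let $F:\mathbb R^n\to\mathbb R^p$, with $p<n$, be of class $C^2$ near a zero $y_0$. We call the zero *singular* if $A=DF(y_0)$ has corank $c\ge1$. For $\lambda\in\ker A^T$, let $H_\lambda$ be the restriction of the quadratic form $\lambda\cdot D^2F(y_0)$ to $\ker A$. The zero satisfies the *Hessian condition* if

$$
\operatorname{rank}H_\lambda>(c+1)^2\qquad\text{for all }\lambda\in\ker A^T\setminus\{0\}.
$$

The following lemma shows that such a zero, if isolated, is removed by an open cone of right-hand side perturbations. The cone of low-index multipliers and the penalty argument follow [13, 14]. Here the base point is allowed to move.

**Lemma 2** *Let $0\in\mathcal K\subseteq\mathbb R^p$. Suppose that the singular zero $y_0$ is isolated in $F^{-1}(\mathcal K)$ and satisfies the Hessian condition. Then there is a nonempty open convex cone $\mathcal B$ with $\mathcal B+\operatorname{im}A=\mathcal B$ for which no sequences*

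$$
y_i\to y_0,\qquad\varepsilon_i\downarrow0,\qquad b_i\to b\in\mathcal B
$$

*satisfy $F(y_i)+\varepsilon_ib_i\in\mathcal K$ for all $i$.*

*Proof* Let $\mathcal I$ be the compact set of unit vectors $\lambda\in\ker A^T$ for which $H_\lambda$ has at most $c+1$ positive eigenvalues.

Suppose that $0\in\operatorname{conv}\mathcal I$. By Carathéodory's theorem, $\sum_{l=0}^c\theta_l\lambda_l=0$ with $\lambda_l\in\mathcal I$, $\theta_l\ge0$ and $\theta_0>0$. Then $H_{\lambda_0}$ has at most $c(c+1)$ negative eigenvalues. Its rank is therefore at most $(c+1)^2$, a contradiction.

If $\mathcal I$ is empty, replace it by a single unit vector of $\ker A^T$. In either case,

$$
\mathcal B:=\{b\mid\lambda\cdot b<0\ \ \forall\lambda\in\mathcal I\}
$$

is a nonempty open convex cone. It is invariant under $\operatorname{im}A$ and does not contain $0$.

Assume that sequences as in the statement exist. Let $\mathcal U$ be a small closed ball about $y_0$ containing no other point of $F^{-1}(\mathcal K)$. Choose unit vectors $w_i\to w_0\in\ker A$ such that the hyperplane $\Pi_i=y_i+w_i^\perp$ misses $y_0$ whenever $y_i\ne y_0$.

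For large $i$, no $\eta\in\Pi_i\cap\mathcal U$ solves $F(\eta)=F(y_i)+\varepsilon_ib_i$. Such a point would equal $y_0$, which forces $y_i=y_0$ and then $b_i=0$. We can therefore choose $\mu_i$ so large that

$$
\Psi_i(\eta,\tau):=\tfrac{\mu_i}2\|F(\eta)-F(y_i)-\tau b_i\|^2-\tau+\sqrt{\varepsilon_i}\,\|\eta-y_i\|^2
$$

is positive on $(\Pi_i\cap\mathcal U)\times\{\varepsilon_i\}$. Let $(\eta_i,\tau_i)$ minimize $\Psi_i$ on $(\Pi_i\cap\mathcal U)\times[0,\varepsilon_i]$. Since $\Psi_i(y_i,0)=0$, we have $\tau_i<\varepsilon_i$ and $\|\eta_i-y_i\|^2\le\sqrt{\varepsilon_i}$. In particular, $\eta_i\to y_0$.

Put $\lambda_i=-\mu_i(F(\eta_i)-F(y_i)-\tau_ib_i)$. For large $i$, the first- and second-order conditions give

$$
\lambda_i\cdot b_i\ge1,\qquad DF(\eta_i)^T\lambda_i-2\sqrt{\varepsilon_i}(\eta_i-y_i)\in\mathbb Rw_i,
$$

$$
\lambda_i\cdot D^2F(\eta_i)[v,v]\le2\sqrt{\varepsilon_i}\,\|v\|^2\qquad\forall v\in\ker DF(\eta_i)\cap w_i^\perp .
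$$

The norms $\|\lambda_i\|$ are bounded away from zero. Along a subsequence, $\lambda_i/\|\lambda_i\|\to\lambda$, with $\lambda\cdot b\ge0$ and $A^T\lambda\in\mathbb Rw_0$. As $w_0\in\ker A$, this implies $A^T\lambda=0$.

After passing to a further subsequence, the last inequality shows that $H_\lambda\le0$ on a subspace of $\ker A$ of dimension $n-p-1$. This subspace has codimension $c+1$ in $\ker A$. Hence $\lambda\in\mathcal I$, contradicting $\lambda\cdot b\ge0$. □

### 4.2 Generic convergence

For $x\in\mathcal X$ and distinct $y_1,\dots,y_k\in\operatorname{int}\mathcal Y$, form the *list* consisting of $\nabla f(x)$ and all derivatives of orders zero to two of $(a,h)$ at the points $(x,y_j)$. The *excess* of a semialgebraic set of lists is its codimension minus $kn_y$. By a standard transversality argument, recalled in Appendix A.1, generic data avoid any given set with excess greater than $n_x$.

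For $I\subseteq\{1,\dots,r\}$, put $F_I=(h,a_I)$ and $e_I=e-|I|$. Assume $e_I\ge1$. The conditions that $F_I=0$ and that $D_yF_I$ has corank $c\ge1$ have excess

$$
m+|I|+c(e_I+c)-n_y=(c-1)(e_I+c)+c . \tag{2}
$$

Two generic properties follow.

- **G.1** For each $x$, the map $F_I(x,\cdot)$ has at most $n_x$ singular zeros in $\operatorname{int}\mathcal Y$.
- **G.2** If $n_x<\nu(e_I)$, all these zeros satisfy the Hessian condition.

Property G.1 holds because each singular zero contributes at least one to the excess. For G.2, failure of the Hessian condition means that some $H_\lambda$ has nullity at least $\kappa=\max\{0,e_I+c-(c+1)^2\}$. For fixed $\lambda$, this has codimension $\kappa(\kappa+1)/2$. The direction of $\lambda$ has $c-1$ parameters. Adding $\kappa(\kappa+1)/2-(c-1)$ to (2) gives an excess of at least $\nu(e_I)$.

Note that (2) excludes corank two only for $n_x\le e_I+3$. The range in the next theorem thus includes zeros of corank up to order $\sqrt e$.

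**Theorem 2** *Let $e\ge1$ and $n_x<\nu(e)$. Generically,*

$$
\operatorname{cl}\mathcal M^{str}=\operatorname{cl}\mathcal M=\mathcal M^{reg}.
$$

*For such data and every $\varepsilon_f>0$, Algorithm 1 terminates finitely. It either proves infeasibility or returns a feasible point with objective value at most $f^*+\varepsilon_f$.*

*Proof* Fix a countable base of open balls $\mathcal O\subset\mathbb R^{n_x}$. The set $\mathcal W_{\mathcal O}$ of data with $\mathcal M^{str}\cap\mathcal O\ne\emptyset$ is open, so its boundary is nowhere dense. Consider data that lie on none of these boundaries and satisfy G.1 and G.2 for $I=\emptyset$. Such data are generic.

Let $x\in\mathcal M^{reg}\cap\mathcal O$. All witnesses for $x$ are singular zeros of $h(x,\cdot)$, so there are finitely many, say $y_1,\dots,y_k$. Each is an isolated zero, because nearby zeros are witnesses too.

Apply Lemma 2 with $\mathcal K=\{0\}$. It gives vectors $b_j$ and disjoint closed balls $\mathcal U_j$ about $y_j$ such that $h(x,\cdot)+\varepsilon b_j$ has no zero in $\mathcal U_j$ for small $\varepsilon>0$. We may assume that $y_j$ is the only zero of $h(x,\cdot)$ in $\mathcal U_j$. Choose smooth cutoff functions $\chi_j$ supported in $\mathcal U_j$ and equal to one near $y_j$. Replace

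$$
h\ \text{ by }\ h+\varepsilon\sum_j\chi_j(y)b_j,\qquad a_i\ \text{ by }\ a_i-\varepsilon\quad(i=1,\dots,r).
$$

For small $\varepsilon$, the new equations at $x$ have no solution in any $\mathcal U_j$. Their other solutions are zeros of $h(x,\cdot)$ at which $G\le0$ held before the change. Hence $x\in\mathcal M^{str}$ for the perturbed data.

The original data therefore lie in $\operatorname{cl}\mathcal W_{\mathcal O}$, and hence in $\mathcal W_{\mathcal O}$. This proves $\mathcal M^{reg}\subseteq\operatorname{cl}\mathcal M^{str}$. The remaining claims follow from Section 2 and Theorem 1. □

### 4.3 The Reduction Ansatz

Call $y$ *active* at $x$ if $h(x,y)=0$ and $G(x,y)\ge0$. For an active point $y_j$, write $F_j=F_{I_j}$, where $I_j=\{i\mid a_i(x,y_j)=0\}$. The next result is a counterpart of [11] for lower levels with equations.

**Theorem 3** *Let $e>r$ and $n_x<\nu(e-r)$. Generically, the following holds at every local minimizer $x^*\in\operatorname{int}\mathcal X$ of $f$ on $\operatorname{cl}\mathcal M$.*

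1. *There are $k\le n_x$ active points $y_j$. At each of them, $D_yF_j$ has corank one. Its cokernel has a generator $\lambda_j$ whose entries for $I_j$ are positive and for which $H_{\lambda_j}$ is negative definite.*
2. *Near $x^*$, we have $\operatorname{cl}\mathcal M=\{x\mid\psi_1(x)\le0,\dots,\psi_k(x)\le0\}$. The functions $\psi_j$ are smooth and vanish at $x^*$, and their gradients $\nabla\psi_j(x^*)=D_xF_j^T\lambda_j$ are linearly independent.*
3. *There are $\mu_j>0$ with $\nabla f(x^*)+\sum_j\mu_j\nabla\psi_j(x^*)=0$.*

*Proof* Since $\nu$ is nondecreasing, we may use Theorem 2, and also G.1 and G.2 for every $I$. Thus $x^*\in\operatorname{cl}\mathcal M^{str}$. Each active point $y_j$ is a singular zero of $F_j(x^*,\cdot)$. Otherwise the implicit function theorem would exclude a neighborhood of $x^*$ from $\mathcal M^{str}$. Hence there are finitely many active points. Each is isolated in $F_j(x^*,\cdot)^{-1}(\mathcal K_j)$, where $\mathcal K_j=\{0\}\times\mathbb R_+^{I_j}$. Let $\mathcal B_j$ be the corresponding cone from Lemma 2.

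Suppose that $D_xF_j\,d\in\mathcal B_j$ for all $j$. We claim that $x^*+\varepsilon d\in\mathcal M^{str}$ for small $\varepsilon>0$. If not, a sequence of active points $y$ at $x^*+\varepsilon d$ converges to some $y_j$. It satisfies

$$
F_j(x^*,y)+\varepsilon\,(D_xF_j\,d+o(1))\in\mathcal K_j,
$$

contrary to Lemma 2. Minimality now gives $\nabla f(x^*)\cdot d\ge0$.

The subspace of all vectors $(\nabla f\cdot d,D_xF_1d,\dots,D_xF_kd)$ therefore misses the open convex cone $(-\infty,0)\times\prod_j\mathcal B_j$. By separation, there is $(\alpha,\lambda_1,\dots,\lambda_k)\ne0$ with

$$
\alpha\nabla f+\sum_jD_xF_j^T\lambda_j=0,\qquad D_yF_j^T\lambda_j=0 . \tag{3}
$$

The second equation uses $\mathcal B_j+\operatorname{im}D_yF_j=\mathcal B_j$.

Let $c_j$ be the coranks. For fixed $D_yF_j$, system (3) asserts a linear dependence among $1+\sum_jc_j$ vectors in $\mathbb R^{n_x}$. This has codimension at least $n_x-\sum_jc_j$. By (2), the total excess is at least

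$$
n_x+\sum_j(c_j-1)(e_{I_j}+c_j).
$$

Generically, therefore, all $c_j$ equal one, and (2) also gives $k\le n_x$. Let $\lambda_j$ now denote generators of the cokernels. Each of the following degeneracies raises the excess above $n_x$ and is generically absent:

- a singular form $H_{\lambda_j}$;
- a zero entry of $\lambda_j$ in $I_j$;
- a dependence among $k$ of the vectors $\nabla f,D_xF_1^T\lambda_1,\dots,D_xF_k^T\lambda_k$.

The Morse lemma now gives statements 1 and 2; see Appendix A.2. The multipliers in statement 3 are nonnegative by the KKT conditions of the reduced problem. They are nonzero because the third degeneracy is absent. □

## 5 Optimality of the exponent

**Theorem 4** *Let $J\ge14$ and $s\ge4J+1$ be integers, and set*

$$
m=5J+s,\qquad n_y=Js+4J+1,\qquad n_x=1+m+(m-1)n_y,
$$

*so that $e=(J-1)(s-1)$. There are balls $\mathcal X,\mathcal Y$, a number $\varrho>0$, and a nonempty $C^2$-open set of problems with $r=1$ that satisfy Assumption 1 and have the following properties.*

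1. *There is a point $\hat x\in\mathcal M^{reg}$ with $f(\hat x)\le f^*-\varrho/4$. It has exactly one lower-level feasible point. There $D_yh=0$, and the stability condition (1) fails.*
2. *The problem has a unique global minimizer $x^*\in\operatorname{int}\mathcal X$. At its only active point, $D_yh=0$, and (3) has no solution with $\alpha\ne0$.*

For $J=k+1$ and $s=5k+1$ with $k\ge13$, we obtain

$$
e=5k^2,\qquad n_x=50k^3+125k^2+120k+37\le6e^{3/2}.
$$

Statement 1 applies to every method that discards a point only if it has a regular witness. No such method can raise its lower bound above $f^*-\varrho/4$.

We need a quadratic map whose only zero is the origin, but which acquires a zero under every small perturbation. We first construct a map with many degenerate nonzero zeros. We then remove these zeros by a small quadratic term, in such a way that any lower-order term other than a translation brings one of them back. The argument resembles the combination of infinitesimal rigidity and an equilibrium stress for tensegrity frameworks [19].

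### 5.1 A criterion for persistent solvability

Let $Q_0,E:\mathbb R^n\to\mathbb R^m$ be quadratic maps, let $\gamma$ be a linear form, and let $\Sigma$ be a set of nonzero zeros of $Q_0$. We require the following properties.

- **P.1** For small $\varepsilon>0$, the only zero of $Q_0+\varepsilon E$ is the origin.
- **P.2** At each $y\in\Sigma$, the matrix $DQ_0(y)$ has corank one, and its cokernel has a generator $\lambda_y$ with $\lambda_y\cdot E(y)=1$.
- **P.3** If $\lambda_y\cdot\beta\ge0$ for all $y\in\Sigma$ with $\gamma(y)\ne0$, then $\beta=0$.
- **P.4** If a matrix $L$ satisfies $\gamma(y)\,\lambda_y\cdot Ly\ge0$ on $\Sigma$, then $L=DQ_0(y_0)$ for some $y_0$. The linear map $y_0\mapsto DQ_0(y_0)$ is injective.

Fix a complement $\mathcal L$ of $\{DQ_0(y_0)\mid y_0\in\mathbb R^n\}$ in $\mathbb R^{m\times n}$. Put $[L,\beta]:=\|L\|+\|\beta\|^{1/2}$.

**Lemma 3** *Assume P.1–P.4, and let $Q=Q_0+\varepsilon E$ with $\varepsilon>0$ sufficiently small. There are a compact set $\mathcal C\subset\{\gamma>0\}$ and $\theta>0$ with the following property. If $L\in\mathcal L$ and $[L,\beta]=1$, then every continuous map within uniform distance $\theta$ of $y\mapsto Q(y)+Ly+\beta$ on $\mathcal C$ has a zero in $\mathcal C$.*

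*Proof* Fix such a pair $(L,\beta)$. By P.3 and P.4, there is $y\in\Sigma\cup(-\Sigma)$ with $\gamma(y)>0$ such that either $\lambda\cdot Ly<0$, or $L=0$ and $\lambda\cdot\beta<0$. Here $\lambda=\lambda_y=\lambda_{-y}$.

Let $P$ be the orthogonal projection onto $\lambda^\perp$. Let $\xi$ range over a subspace that $DQ_0(y)$ maps isomorphically onto $\lambda^\perp$. For $(L',\beta')$ near $(L,\beta)$, consider

$$
\Phi(\xi,\tau)=(Q_0+\varepsilon E)(y+\xi)+\tau L'(y+\xi)+\tau^2\beta' .
$$

For $\tau>0$, this is $\tau^2$ times the value of $Q+L'+\beta'$ at $(y+\xi)/\tau$. For small $\eta,\tau,\varepsilon$, the implicit function theorem solves $P\Phi=\eta$ for $\xi$. Let $\varphi$ be the resulting value of $\lambda\cdot\Phi$.

At $\eta=0$ and $\tau=0$, we have $\varphi=\varepsilon+O(\varepsilon^2)$. At $\eta=0$, $\varepsilon=0$ and $(L',\beta')=(L,\beta)$, we have

$$
\varphi=\tau\,\lambda\cdot Ly+O(\tau^2),\qquad\text{and}\qquad\varphi=\tau^2\lambda\cdot\beta+O(\tau^4)\ \text{ if }L=0 .
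$$

Fix a small $\tau_0>0$ at which the latter value is negative. For all small $\varepsilon>0$ and all $(L',\beta')$ near $(L,\beta)$, the function $\varphi$ at $\eta=0$ is negative at $\tau_0$ and positive at some $\tau_1\in(0,\tau_0)$.

On a thin box with $\eta$ near zero and $\tau\in[\tau_1,\tau_0]$, the components of $(\eta,\varphi)$ thus have strictly opposite signs on opposite faces. By the Poincaré–Miranda theorem, every sufficiently close continuous map has a zero in this box. The corresponding points $(y+\xi)/\tau$ form a compact subset of $\{\gamma>0\}$.

The set of pairs with $L\in\mathcal L$ and $[L,\beta]=1$ is compact. A finite cover gives a common range of $\varepsilon$. For fixed $\varepsilon$, a second finite cover gives common $\mathcal C$ and $\theta$. □

### 5.2 Construction of the quadratic map

**Variables.** Consider a directed graph on $\mathbb Z/J$ with edge set $\mathcal P=\{o\}\cup\mathcal P_1\cup\mathcal P_2$. The set $\mathcal P_1$ contains the edges $(k,k+d)$ with $d\in\{1,2\}$. The set $\mathcal P_2$ contains those with $d\in\{3,4\}$. The remaining edge is $o=(0,5)$. No two edges join the same vertices, and each vertex meets at most nine edges.

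The variables are $y=(z,u)$, with $z\in\mathbb R^{\mathcal P}$ and blocks $u_k\in\mathbb R^s$ for $k\in\mathbb Z/J$. Put

$$
t=\sum_{p\in\mathcal P}z_p,\qquad\gamma(y)=\sum_k(u_k)_1,\qquad\Delta_p(u)=u_i-2u_j\quad\text{for }p=(i,j).
$$

Choose $s\times s$ matrices $T_p$, $p\in\mathcal P$, such that:

- the vectors $T_pw_0$ are linearly independent for some $w_0\in\mathbb R^s$;
- every nontrivial combination of the $T_p$ with coefficients in $\{0,\pm1,\pm2\}$ is invertible.

Generic matrices have both properties, since $s\ge|\mathcal P|$.

**Equations.** Define $Q_0=(Z,N,C)$ by

$$
\begin{aligned}
Z_p&=z_p(t-z_p)&&(p\ne o),\\
N_k&=\|u_k\|^2-q_k(z)&&(k\in\mathbb Z/J),\\
C&=\sum_{p\in\mathcal P}z_pT_p\Delta_p(u)-V(z)-\omega W(z)\ \in\mathbb R^s .
\end{aligned}
$$

Here $\omega$ is a large constant, and $q_k,V,W$ are quadratic. The map $W$ has one component for each $p\ne o$, namely $z_p$ times the sum of the other $z_{p'}$ from the same set $\mathcal P_1$ or $\mathcal P_2$. Its remaining components are zero.

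**States.** A *state* is a zero of $Z$ with $t=1$. Equivalently, $t=1$ and $z_p\in\{0,1\}$ for all $p\ne o$. At a state, $DZ$ is surjective with kernel $\mathbb Rz$. The states at which $W$ vanishes are exactly

- the unit vectors $z^p$, for $p\in\mathcal P$;
- the points $z^{pp'}=z^p+z^{p'}-z^o$, for $p\in\mathcal P_1$ and $p'\in\mathcal P_2$.

The values of a quadratic form at these states can be prescribed arbitrarily, using the monomials $t^2$, $tz_p$ and $z_pz_{p'}$.

Number each of $\mathcal P_1$ and $\mathcal P_2$ by $\mathbb Z/2J$. Give the pair $pp'$ the *color* $k$ if the number of $p'$ minus that of $p$ is $2k$ or $2k+1$. The pairs of each color form a connected bipartite graph on all of $\mathcal P_1\cup\mathcal P_2$.

Set $\sigma_p=1$ for edges $(k,k+d)$ with $d$ odd, and $\sigma_p=-1$ for those with $d$ even. The map $E$ has only $N$-components $E_k(z)$. Prescribe the following values.

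| State | $q_k$ | $E_k$ |
|---|---|---|
| $z^p$ with $p=(i,j)$ | $4$ if $k=i$, otherwise $1$ | $\sigma_p$ if $k=i$, otherwise $0$ |
| $z^{pp'}$ | $0$ if $k$ is the color, otherwise $1$ | $1$ if $k$ is the color, otherwise $0$ |

It remains to prescribe $V$. Set $V(z^p)=0$. For a pair $pp'$ of color $k$, write

$$
T_p\Delta_p(u)+T_{p'}\Delta_{p'}(u)-T_o\Delta_o(u)=\sum_lA_lu_l .
$$

The three edges have at least three endpoints in total. Hence $A_l$ and $A_{l'}$ are invertible for two distinct indices $l,l'\ne k$. Choose $\bar u$ with $\bar u_k=0$ and all other blocks of unit length, such that

$$
A_l(\bar u_l^\perp)+A_{l'}(\bar u_{l'}^\perp)=\mathbb R^s. \tag{4}
$$

Set $V(z^{pp'})=\sum_lA_l\bar u_l$. None of these choices depends on $\omega$.

**The set $\Sigma$.** It is the union of the following sets of zeros of $Q_0$.

- For $p=(i,j)$, the set $\Sigma_p$ is given by $z=z^p$, $u_i=2u_j$, and $\|u_l\|=1$ for $l\ne i$.
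- For $pp'$ of color $k$, the set $\Sigma_{pp'}$ is given by $z=z^{pp'}$, $u_k=0$, $\|u_l\|=1$ for $l\ne k$, and $u_l=\bar u_l$ at the endpoints of $p,p',o$.

### 5.3 Verification of the properties

**Lemma 4** *For sufficiently large $\omega$, properties P.1–P.3 hold.*

*Proof* *P.1.* Consider a zero of $Q_0+\varepsilon E$ with $0<\varepsilon\le1$. If $t=0$, the $Z$-equations give $z=0$, and the $N$-equations give $u=0$. Otherwise, scale so that $z$ is a state. The $N$-equations bound $u$ independently of $\omega$. For large $\omega$, the equation $C=0$ thus excludes all states with $W\ne0$. At $z^p$, it gives $u_i=2u_j$, so the $i$-th $N$-equation minus four times the $j$-th reads $\varepsilon\sigma_p=0$. At $z^{pp'}$ of color $k$, the $k$-th $N$-equation reads $\|u_k\|^2+\varepsilon=0$. Both are impossible.

*P.2.* Write a cokernel vector as $(\lambda_Z,\lambda_N,\lambda_C)$. On $\Sigma_p$, put $w=u_i$. The derivatives with respect to $u$ force $(\lambda_N,\lambda_C)$ to be a multiple of the vector with

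$$
(\lambda_N)_i=1,\qquad(\lambda_N)_j=-4,\qquad\lambda_C=-2T_p^{-T}w,
$$

and all other entries zero. On $\Sigma_{pp'}$, equation (4) forces $\lambda_C=0$, and then $\lambda_N$ is supported on the color $k$.

In both cases, Euler's identity shows that the $z$-derivative of $\lambda_N\cdot N+\lambda_C\cdot C$ annihilates $z$. Since $DZ$ is surjective with kernel $\mathbb Rz$, there is exactly one matching $\lambda_Z$. The table shows that the normalization in P.2 is obtained with the factor $\sigma_p$ on $\Sigma_p$, and with $(\lambda_N)_k=1$ on $\Sigma_{pp'}$. In particular, $\lambda_y$ is continuous on each of these sets.

We record a formula for $\lambda_y$ on $\Sigma_p$. Let $b=(b_Z,b_N,b_C)$, and write $b_k$ for the entries of $b_N$. Let $\delta=\delta^p(b_Z)$ be the unique solution of $DZ(z^p)\delta=b_Z$ with $\delta_p=0$. Applying $\lambda_y$ to $b-DQ_0(y)(\delta,0)$ gives

$$
\begin{aligned}
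\sigma_p\,\lambda_y\cdot b={}&b_i-4b_j+D(q_i-4q_j)(z^p)\,\delta\\
&-2w\cdot T_p^{-1}\Big(b_C-\sum_{p'}\delta_{p'}T_{p'}\Delta_{p'}(u)+D(V+\omega W)(z^p)\,\delta\Big).
\end{aligned}\tag{5}
$$

*P.3.* By continuity, the hypothesis gives $\lambda_y\cdot\beta\ge0$ on all of $\Sigma_p$. The vector $w$ can be any vector of length two. Hence (5) yields constants $c_1,c_2>0$, independent of $\omega$, with

$$
\sigma_p(\beta_i-4\beta_j)\ \ge\ c_1\big\|\beta_C+\omega\,DW(z^p)\,\delta^p(\beta_Z)\big\|-c_2\|\beta_Z\| . \tag{6}
$$

The left-hand sides sum to zero over $p\ne o$, because each offset $d$ contributes $\pm3\sum_k\beta_k$ and the signs alternate. For $p\ne o$, the norm multiplying $c_1$ is therefore at most $c_3\|\beta_Z\|$, where $c_3=4Jc_2/c_1$.

Fix $p'\ne o$, and let $p\notin\{o,p'\}$. Component $p'$ of $DW(z^p)\delta^p(\beta_Z)$ equals $(\beta_Z)_{p'}$ if $p$ lies in the same set $\mathcal P_1$ or $\mathcal P_2$ as $p'$. It is zero otherwise. Comparing the two cases gives

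$$
\omega\,|(\beta_Z)_{p'}|\le2c_3\|\beta_Z\| .
$$

For large $\omega$, it follows that $\beta_Z=0$, and then that $\beta_C=0$. For $p\neq o$, the left-hand sides of (6) are now nonnegative with sum zero. Thus $\beta_k=4\beta_{k+1}$ for all $k\in\mathbb Z/J$, and $\beta_N=0$. □

**Lemma 5** *Property P.4 holds.*

*Proof* We repeatedly use vectors of the form $u_l=\alpha_lw_0$. For them,

$$
T_p\Delta_p(u)=(\alpha_i-2\alpha_j)\,T_pw_0\qquad\text{for }p=(i,j), \tag{7}
$$

and the vectors $T_pw_0$ are linearly independent. If $DQ_0(z,u)=0$, the $N$-components give $u=0$. The $C$-components and (7) then give $z=0$. This proves injectivity.

Let $L=(L_Z,L_N,L_C)$ satisfy the hypothesis of P.4, and write $L_k$ for the rows of $L_N$. On each set $\Sigma_p$ or $\Sigma_{pp'}$, the form $\gamma$ is a constant plus a positive combination of first coordinates of independent unit vectors. Its only local extrema are the global ones. These have opposite signs; for $\Sigma_{pp'}$ this holds because at least $J-7\ge7$ blocks vary, while the constant has modulus at most six. By continuity,

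$$
\lambda_y\cdot Ly=0\qquad\text{on }\Sigma\cap\{\gamma=0\}. \tag{8}
$$

Subtracting a matrix $DQ_0(y_0)$ from $L$ does not change $\lambda_y\cdot Ly$, since $DQ_0(y_0)y=DQ_0(y)y_0$. Define

$$
\mathcal H=\{u\mid\gamma=0\},\qquad\mathcal H_p=\{u\in\mathcal H\mid u_i=u_j=0\}\quad\text{for }p=(i,j).
$$

The spaces $\mathcal H_p$ span $\mathcal H$.

*Step 1: the sphere constraints can be dropped.* Fix $p=(i,j)$ and $w$ with $\|w\|=2$. Set $u_i=w$ and $u_j=w/2$, and call the other blocks free. With $b=Ly$, the right-hand side of (5) is a polynomial $D_p$ of degree at most two in the free blocks.

Fix first coordinates in $(-1,1)$ for the free blocks such that $\gamma=0$. This is possible since $J-2>3$. By (8), $D_p$ vanishes when the remaining coordinates of each free block lie on the corresponding sphere in $\mathbb R^{s-1}$.

A polynomial of degree at most two that vanishes on a sphere is a multiple of the sphere's equation. In any single block, however, the quadratic part of $D_p$ is a sum of at most nine products of linear forms. Its rank is at most $18<s-1$, so the multiple is zero.

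Apply this to the free blocks one after another, and then vary their first coordinates. We find that $D_p$ vanishes for all free blocks with $\gamma=0$. These form an affine space with direction $\mathcal H_p$.

*Step 2: $L_Z$ vanishes on $\mathcal H$.* The quadratic part of $D_p$ vanishes on $\mathcal H_p$ for every $w$. Therefore

$$
\sum_{p'\ne p}\delta^p_{p'}\big(L_Z(0,u)\big)\,T_{p'}\Delta_{p'}(u)=0\qquad\forall u\in\mathcal H_p .
$$

Every $p'\ne p$ has an endpoint outside $p$. By (7), the vectors $T_{p'}\Delta_{p'}(u)$ with $p'\neq p$ are linearly independent for some $u\in\mathcal H_p$, and hence for a dense set of such $u$. Thus $L_Z(0,u)=0$ on $\mathcal H_p$. Varying $p$ gives $L_Z(0,u)=0$ on $\mathcal H$.

*Step 3: removing a translation in $z$.* Abbreviate $\delta^p=\delta^p(L_Z(z^p,0))$. The linear part of $D_p$ vanishes on $\mathcal H_p$ for every $w$. Separating its even and odd parts in $w$ gives, for $u\in\mathcal H_p$,

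$$
L_i(0,u)=4L_j(0,u),\qquad L_C(0,u)=\sum_{p'}\delta^p_{p'}T_{p'}\Delta_{p'}(u). \tag{9}
$$

Compare the second identity for two edges $p,\tilde p$ on $\mathcal H_p\cap\mathcal H_{\tilde p}$. By (7), $\delta^p_{p'}=\delta^{\tilde p}_{p'}$ whenever $p'$ has an endpoint outside $p\cup\tilde p$. Taking $\tilde p$ disjoint from $p'$ shows that $\delta^p_{p'}$ has a common value $\zeta_{p'}$ for all $p\ne p'$.

Thus $\delta^p=\zeta-\zeta_pz^p$, and

$$
L_Z(z^p,0)=DZ(z^p)\zeta=DZ(\zeta)z^p,\qquad L_C(0,u)=\sum_{p'}\zeta_{p'}T_{p'}\Delta_{p'}(u)\quad\text{on }\mathcal H .
$$

After subtracting $DQ_0(\zeta,0)$, we may assume that $L_Z=0$ on $\{\gamma=0\}$ and that $L_C(0,\cdot)=0$ on $\mathcal H$.

*Step 4: removing a translation in $u$.* Let $u\in\mathcal H$ be supported on two blocks $l,l'$. The first identity in (9) holds along every edge avoiding $l$ and $l'$. The remaining graph is connected and contains three consecutive vertices $k,k+1,k+2$. On these, $L_k(0,u)$ equals both $16L_{k+2}(0,u)$ and $4L_{k+2}(0,u)$. Hence $L_k(0,u)=0$ for all $k\ne l,l'$.

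Such vectors with $l,l'\ne k$ span $\{u\in\mathcal H\mid u_k=0\}$. Consequently, $L_k(0,u)=2\xi_k\cdot u_k$ on $\mathcal H$ for some $\xi_k\in\mathbb R^s$. After subtracting $DQ_0(0,\xi)$, we have $L(0,\cdot)=0$ on $\mathcal H$, and $L_Z$ is unchanged.

*Step 5: dependence on $z$.* The identity $D_p=0$ now reads

$$
(L_i-4L_j)(z^p,0)=2w\cdot T_p^{-1}L_C(z^p,0)\qquad\text{whenever }\|w\|=2 .
$$

So $L_C(z^p,0)=0$ and $L_i(z^p,0)=4L_j(z^p,0)$. For a pair $pp'$ of color $k$, equation (8) gives

$$
L_k(z^p,0)+L_k(z^{p'},0)=L_k(z^o,0).
$$

The graph of color $k$ is connected. Hence $L_k(z^p,0)$ has a constant value $\alpha_k$ on $\mathcal P_1$ and a constant value $\alpha_k'$ on $\mathcal P_2$, and $L_k(z^o,0)=\alpha_k+\alpha_k'$. The edges with offsets one and three give $\alpha_k=4\alpha_{k+1}$ and $\alpha'_k=4\alpha'_{k+3}$ for all $k$. All these numbers therefore vanish.

The reduced matrix $L$ thus vanishes on $\{\gamma=0\}$, so $Ly=\gamma(y)\beta$ for some $\beta$. The hypothesis becomes $\gamma(y)^2\,\lambda_y\cdot\beta\ge0$ on $\Sigma$, and P.3 gives $\beta=0$. □

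### 5.4 An open set of programs

*Proof of Theorem 4* Take $Q,\mathcal C,\theta$ from Lemma 3, with $n=n_y$. For small $\varepsilon$, the map $y\mapsto DQ(y)$ is still injective, with image complementary to $\mathcal L$. Thus there is a linear map $\Pi$ with $\Pi DQ(y)=y$ and $\Pi\mathcal L=0$.

Let $x=(v,L,\beta)\in\mathbb R\times\mathcal L\times\mathbb R^m$, which has the stated dimension $n_x$. Consider

$$
f=v,\qquad g=\gamma(y)-v,\qquad h=Q(y)+Ly+\beta .
$$

Let $\mathcal Y$ be the unit ball and $\mathcal X$ the ball of radius $\varrho$ about the origin. Choose $\varrho$ so small that $h\ne0$ on $\mathcal X\times\partial\mathcal Y$. Require also that $[L,\beta]\le1$ and $[L,\beta]\,\mathcal C\subset\frac12\mathcal Y$ on $2\mathcal X$.

Now let $f,g,h$ denote smooth data within $C^2$-distance $\eta$ of these, with $\eta$ sufficiently small. The equation $\Pi D_yh(x,y)=0$ is a small $C^1$-perturbation of $y=0$. It has a unique solution $\bar y(x)$, of $C^1$-norm $O(\eta)$. The map

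$$
\Theta(x)=(v',L',\beta'):=(-g,\ D_yh,\ h)\big(x,\bar y(x)\big)\in\mathbb R\times\mathcal L\times\mathbb R^m
$$

is $O(\eta)$-close to the identity in $C^1$. It is therefore bi-Lipschitz, and its image contains $\frac12\mathcal X$. Uniformly in $x$, Taylor's theorem gives

$$
\begin{aligned}
h(x,\bar y+y)&=\beta'+L'y+Q(y)+O(\eta\|y\|^2),\\
g(x,\bar y+y)&=\gamma(y)-v'+O(\eta\|y\|).
\end{aligned}\tag{10}
$$

Put $\tau=[L',\beta']$. If $\tau=0$, then $\bar y$ is the only zero of $h(x,\cdot)$, because $Q$ has no nontrivial zero. At this zero, $D_yh=0$ and $g=-v'$.

If $\tau>0$, apply Lemma 3 to $y\mapsto\tau^{-2}h(x,\bar y+\tau y)$ and the pair $(L'/\tau,\beta'/\tau^2)$. It gives a zero of $h(x,\cdot)$ at which $g\ge\kappa_0\tau-v'$, where $\kappa_0=\frac12\min_{\mathcal C}\gamma>0$. In both cases, every feasible point satisfies

$$
v'\ \ge\ \kappa_0\tau\ \ge\ \kappa_0(\|L'\|+\|\beta'\|). \tag{11}
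$$

The point $x^*=\Theta^{-1}(0)$ is feasible, and

$$
f(x)-f(x^*)=v'+O(\eta\|\Theta(x)\|).
$$

By (11), $x^*$ is the unique global minimizer.

For statement 1, take $\hat x=\Theta^{-1}(-\varrho/2,0,0)$. Its only lower-level feasible point is $\bar y(\hat x)$, where $D_yh=0$. Thus $\hat x\in\mathcal M^{reg}$, and $f(\hat x)\le f^*-\varrho/4$.

Now let $x=\Theta^{-1}(-\varrho/2,0,\beta')$ with $\beta'$ small. By (10), every zero of $h(x,\cdot)$ has distance at least a constant times $\|\beta'\|^{1/2}$ from $\bar y(x)$. In contrast, $\|x-\hat x\|$ and $\|\bar y(x)-\bar y(\hat x)\|$ are $O(\|\beta'\|)$. Hence (1) fails.

For statement 2, suppose that (3) holds at $x^*$ with $\alpha=1$. Since $D_yh=0$ and $D_yg\ne0$, the multiplier of $g$ vanishes. The $\beta$-components of the first equation in (3) show that the multiplier of $h$ is $O(\eta)$. The $v$-component then reads $1=O(\eta)$, a contradiction. □

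A quadratic map is *stably surjective* if all nearby quadratic maps are surjective [17]. The proofs above also determine how many variables such a map can have without having a nontrivial zero.

**Corollary 1** *Let $m\ge140$. The largest $n$ for which some stably surjective quadratic map $\mathbb R^n\to\mathbb R^m$ has no nontrivial zero satisfies*

$$
\frac{m(m-9)}{20}\le n<(m+1)^2+m .
$$

*Proof* For the lower bound, take $J=\lfloor m/10\rfloor$ and $s=m-5J$, and apply Lemma 3 with $L=0$.

For the upper bound, suppose that $n\ge(m+1)^2+m$. Perturb the map generically. It remains surjective and has no nontrivial zero. By the count used for G.2, every form $\lambda\cdot Q$ with $\lambda\ne0$ now has nullity less than $m$. The Hessian condition therefore holds at the origin, and Lemma 2 applies with $\mathcal K=\{0\}$. If $Q(y)=-b$ with $b\in\mathcal B$, the points $\sqrt{\varepsilon_i}\,y$ form a sequence excluded by that lemma. Hence $Q$ is not surjective, a contradiction. □

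## 6 Conclusion

Stability of all lower-level solutions is not needed for the discretization of generic programs with enough lower-level degrees of freedom. The condition $e\ge\max\{36,(2n_x)^{2/3}\}$ suffices, and its exponent is optimal for methods based on regular witnesses. The same exponent limits the Reduction Ansatz. It arises because an isolated zero of corank $c$ with high-rank Hessians can resist removal only if $e$ is at most of order $c^2$, while such a zero needs about $ce$ upper-level variables to occur persistently.

The results have several limits. Genericity refers to perturbations of all the data, so Theorem 2 makes no assertion about a particular structured model. The bounds of Algorithm 1 remain valid for such a model, and termination certifies the answer. We give no complexity estimate and report no numerical experiments. Theorem 4 concerns the stated values of $e$, its examples are large, and it does not exclude methods that use other existence certificates. The best constant in front of $e^{3/2}$ and the exact threshold for small $e$ remain open.

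## A Appendix

### A.1 The transversality argument

This is a fiberwise form of multijet transversality [20]. Let $\mathcal S$ be a semialgebraic set of lists with codimension greater than $n_x+kn_y$. Replacing $\mathcal S$ by its closure does not change its dimension.

Exhaust the set of configurations $(x,y_1,\dots,y_k)$ by countably many compact sets. On each of them, avoiding $\mathcal S$ is an open condition on the data.

For density, add polynomials of a fixed sufficiently large degree to the data. By Hermite interpolation, their coefficients map onto the space of lists at every configuration. The pairs of a configuration and a polynomial whose list lies in $\mathcal S$ are thus contained in finitely many manifolds, each of dimension less than that of the polynomial space. Their projection to the polynomial space has measure zero. Arbitrarily small polynomial perturbations therefore avoid $\mathcal S$.

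### A.2 Local reduction in Theorem 3

Fix an active point and drop the index $j$. Let $\lambda$ generate the cokernel of $D_yF$, and let $P$ be the orthogonal projection onto $\lambda^\perp=\operatorname{im}D_yF$. Then $\eta=PF(x,y)$ is part of a system of local coordinates in $y$. By the Morse lemma with parameters, the remaining coordinates $\xi$ can be chosen so that

$$
\lambda\cdot F=\varphi(x,\eta)+H(\xi),
$$

where $H$ is a nondegenerate quadratic form equivalent to $H_\lambda$. At $(x^*,0)$, we have $\varphi=0$, $D_\eta\varphi=0$ and $\nabla_x\varphi=D_xF^T\lambda$.

Since the active point is isolated, $H$ is definite. Choose the sign of $\lambda$ so that $H$ is negative definite. A small vector $b$ is then a local value of $F(x,\cdot)$ if and only if

$$
\lambda\cdot b\le\varphi(x,Pb).
$$

If an inequality entry of $\lambda$ were negative, small positive multiples of the corresponding unit vector would satisfy this condition at $x^*$. That would contradict isolation. These entries are nonzero, so they are positive, and $\lambda\cdot b\ge c_4\|b\|$ on $\mathcal K$ for some $c_4>0$.

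Put $\psi(x)=\varphi(x,0)$. Near $(x^*,0)$, we have $|\varphi(x,Pb)-\psi(x)|\le c_4\|b\|$. Hence $F(x,y)\in\mathcal K$ has a local solution exactly when $\psi(x)\ge0$.

By compactness, all active points for $x$ near $x^*$ lie near $y_1,\dots,y_k$. Thus $\mathcal M^{str}=\{x\mid\psi_j(x)<0\ \forall j\}$ near $x^*$. The gradients are linearly independent, so the closure of this set is $\{x\mid\psi_j(x)\le0\ \forall j\}$. By Theorem 2, this closure equals $\operatorname{cl}\mathcal M$.
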